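# Optimal Sparsity of Interpolation Matrices of Feedforward ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sparse-matrix principle of Huang (2022) says, without a rate or a lower bound, that additional layers can make the interpolation matrix of a ReLU network sparser. We determine the optimal sparsity at every depth. Suppose that a network has $d$ hidden layers, and that each of $N$ data points activates at most $a_\nu\ge2$ units of layer $\nu<d$. In the worst case, the least number of nonzero entries of an interpolation matrix of rank $N$ is exactly $\sum_{i=1}^N\lceil i/(2R)\rceil$, where $R=\prod_{\nu<d}(2a_\nu+1)$. If all hidden layers are counted and nothing is restricted, the optimum is $\frac{d\,(d!)^{1/d}}{2(d+1)}N^{1+1/d}+O(dN)$. For random data in $\mathbb R^n$ it has order $dN^{1+1/(n(d-1)+1)}$, uniformly in $d$. These lower bounds hold for arbitrary widths and weights. For prescribed widths we find the asymptotically sharp worst-case constant.

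## 1 Introduction

The interpolation matrix of a ReLU network lists the outputs of its last hidden layer on the data. Theorem 10 of Huang (2022), the *sparse-matrix principle*, states that a deep network can make this matrix sparser than a network with one hidden layer, and that more layers may make it sparser still. Theorem 12 there extends the statement to the other layers. Neither says how many zeros a layer can gain, or that fewer layers could not gain them. In fact two hidden layers already give a diagonal matrix if the first is unrestricted, so a hierarchy must account for the earlier layers.

The closest quantitative result we know is that of Koyuncu (2023). He memorizes $N$ points by a tree-like network whose depth grows with $N$, using $O(\log N)$ active units per input, and shows that order $\log N$ operations are necessary in his model of conditional computation. Sparse activity has also been studied for threshold circuits (Uchizawa, Douglas and Maass, 2006; Uchizawa and Abe, 2023) and in the learning of shallow networks (Awasthi et al., 2024). The region counts and depth separations of Montúfar et al. (2014), Telgarsky (2016), Serra et al. (2018) and Safran (2026) concern the number of units, so they give no lower bound when the width is free.

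This paper replaces the principle by matching upper and lower bounds. To our knowledge, the optimal activity at a given depth was not known even in order of magnitude, and its leading constant was not known at unrestricted depth.

### 1.1 Arrangements and Contributions

Section 2 expresses the optimal last hidden layer through Tukey depth (theorem 1). This settles the case of one hidden layer for every data set.

Section 3 contains the main result, an exact sparse-matrix principle (theorem 2). It also determines the worst-case number of activations in the whole network to within $2(d-1)$ (theorem 3). Each added layer lowers the exponent of $N$, and at unrestricted depth the optimum is $(1+o(1))\log_\gamma N$ active units per point, with $\gamma=3.2143\ldots$ (corollary 1).

Section 4 restricts widths in place of activity. The worst-case gain from depth is then linear rather than exponential (theorem 4).

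Section 5 treats random data in any fixed dimension. An entropy inequality (lemma 7) gives the optimal order at all depths simultaneously (theorem 5). Section 6 discusses what remains open.

### 1.2 Notes and Notations

1. $D\subset\mathbb R^n$ consists of $N\ge2$ distinct points, $\sigma(t)=\max(0,t)$, and $\log$ has base 2.
2. A network with $d$ hidden layers of widths $m_1,\dots,m_d$ is given by $f_0(x)=x$ and $f_\nu=\sigma(W_\nu f_{\nu-1}+b_\nu)$, with output $\alpha^Tf_d$. A point *activates* a unit if the output of the unit there is positive.
3. The *activation matrix* $\Lambda_\nu$ has rows $f_\nu(x)$, $x\in D$. The *interpolation matrix* is $\Psi=\Lambda_d$. The number of nonzero entries is $\|\cdot\|_0$, and $E=\sum_{\nu=1}^d\|\Lambda_\nu\|_0$.
4. We call a network *universal* for $D$ if $\operatorname{rank}\Psi=N$, that is, if $\Psi\alpha=y$ is solvable for every label vector $y$.
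5. $V_\nu$ is the span of $1$ and the coordinates of $f_\nu$. Its members are the possible preactivations of layer $\nu+1$.
6. Some linear form is injective on $D$, and it can be absorbed into the first layer. Conversely, a network restricted to a line is a network with one input. Hence upper bounds for all $D$, and lower bounds for collinear $D$, need only be proved for $n=1$.

## 2 The Last Hidden Layer

### 2.1 Model Description

We use the activation routes of Huang (2022).

**Definition 1.** The *route* of $x$ up to layer $\nu$ is the set of units of layers $1,\dots,\nu$ that $x$ activates. A *$\nu$-cell* is a maximal subset of $D$ with a common route up to layer $\nu$. The only $0$-cell is $D$.

**Lemma 1.** *The points of $\mathbb R^n$ with a given route up to layer $\nu$ form a convex set, on which every member of $V_\nu$ is affine. In a universal network, each $\Lambda_\nu$ has distinct rows, and so at most one zero row.*

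*Proof.* The first claim follows by induction, since inside such a set the next layer imposes affine inequalities. Equal rows of $\Lambda_\nu$ would give equal rows of $\Psi$. ∎

**Definition 2** (Tukey, 1975). For a finite set $Z$ and $z\in Z$, the *Tukey depth* is
$$\tau_Z(z)=\min\big\{\,|\{z'\in Z:\ell(z')>0\}| \;:\; \ell\text{ affine},\ \ell(z)>0\big\}.$$
Put $\tau(Z)=\sum_{z\in Z}\tau_Z(z)$.

Define
$$g(N,R)=\sum_{i=1}^N\Big\lceil \frac{i}{2R}\Big\rceil .$$
The Tukey depths of $k$ collinear points are $1,1,2,2,\dots$, with sum $g(k,1)$. Since $g(N,R)$ is the sum of the $N$ smallest terms in $R$ copies of this infinite list,
$$g(N,R)=\min\Big\{\sum_{j=1}^R g(k_j,1): k_j\ge0,\ \sum_j k_j=N\Big\}. \tag{2.1}$$
If $r$ is the remainder of $N$ modulo $2R$, summation gives $g(N,R)=\frac{N^2}{4R}+\frac N2+\frac r2-\frac{r^2}{4R}$. Thus
$$\frac{N^2}{4R}+\frac N2\le g(N,R)\le\frac{N^2}{4R}+N. \tag{2.2}$$

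### 2.2 Basic Principles

Liang et al. (2025) used Tukey depth to bound from below how often a unit is active. For interpolation matrices it gives an identity.

**Theorem 1.** *Fix the first $d-1$ layers, with $f_{d-1}$ injective on $D$. The least $\|\Psi\|_0$ of a universal network extending them is $\tau(f_{d-1}(D))$, and it is attained with $m_d=N$. Moreover, every universal network satisfies*
$$\|\Psi\|_0\ge\sum_Q\tau(Q), \tag{2.3}$$
*where $Q$ ranges over the $(d-1)$-cells.*

*Proof.* Let $Z=f_{d-1}(D)$. A nonzero term in a nonzero $N\times N$ minor of $\Psi$ assigns to each $z\in Z$ a different unit that it activates. The column of that unit has at least $\tau_Z(z)$ nonzero entries. Hence $\|\Psi\|_0\ge\tau(Z)$.

Conversely, let $\ell_z$ attain $\tau_Z(z)$. Subtract a small constant and then perturb, so that $\ell_z$ is injective on $Z$ and is positive at the same points as before. By minimality, $\ell_z(z)$ is its smallest positive value on $Z$. If $z'\ne z$ and $\ell_z(z')>0$, the function $\ell_z-\ell_z(z)$ therefore shows that $\tau_Z(z')<\tau_Z(z)$. When $Z$ is ordered by Tukey depth, the units $\sigma(\ell_z)$ give a triangular matrix with positive diagonal and $\tau(Z)$ nonzero entries.

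Finally, $f_{d-1}$ is affine on each $Q$, so $\tau_Z(f_{d-1}(x))\ge\tau_Q(x)$ for $x\in Q$. This gives equation 2.3. ∎

**Lemma 2.** *Fix the first $d-1$ layers and a partition of $D$. Suppose that for each part $Q$:*

*(a) every affine function agrees on $Q$ with a member of $V_{d-1}$;*

*(b) for each $x\in Q$, some $p\in V_{d-1}$ is nonnegative on $D$, zero at $x$, and positive on $D\setminus Q$.*

*Then these layers extend to a universal network with $\|\Psi\|_0\le\sum_Q\tau(Q)$.*

*Proof.* By (a) and (b), $f_{d-1}$ is injective on $D$. Let $\ell\in V_{d-1}$ agree on $Q$ with an affine function attaining $\tau_Q(x)$. For large $M$, the function $\ell-Mp$ is positive at $x$, and at no more than $\tau_Q(x)$ points of $D$. Apply theorem 1. ∎

The lower bounds below do not depend much on the full-rank requirement. They persist when all parameters are tuned to one label vector.

**Proposition 1.** *Let $Q$ range over the $(d-1)$-cells of a network with $\Psi\alpha=y$.*

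*(i) If $D=\{x_1<\dots<x_N\}\subset\mathbb R$ and $y_i=(-1)^i i$, then $\|\Psi\|_0\ge\sum_Q\tau(Q)-N$.*

*(ii) For any $D\subset\mathbb R^n$ and all $y$ outside a null set depending only on $D$, we have $\|\Psi\|_0\ge\sum_Q\tau(Q)/(n+1)$.*

*In both cases each $\Lambda_\nu$ has distinct rows.*

*Proof.* On the convex hull of $Q$ the output is $\sum_u\alpha_u\sigma(\ell_u)$, with each $\ell_u$ affine.

**Case (i).** Write $Q=\{q_1<\dots<q_k\}$ and let $1<i<k$. If the label of $q_i$ is positive, the output is not convex on $[q_{i-1},q_{i+1}]$. So some $\ell_u$ with $\alpha_u<0$ changes sign in $(q_{i-1},q_{i+1})$. For a negative label the same holds with $\alpha_u>0$. These units are distinct: indices of equal parity give disjoint intervals, and indices of different parity give opposite signs. The $i$th unit is active on at least $\min(i-1,k-i)=\tau_Q(q_i)-1$ points of $Q$. Sum over $i$ and $Q$.

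**Case (ii).** Let $A\subset D$ and $r(n+1)<|A|$. The vectors $\big(\sum_{u\le r}\pm\sigma(\ell_u(x))\big)_{x\in A}$ form finitely many Lipschitz images of $\mathbb R^{r(n+1)}$, hence a null set in $\mathbb R^A$. Exclude every $y$ that restricts to such a vector for some $A$ and $r$, or that has two equal entries. Put $A_t=\{x\in Q:\tau_Q(x)\ge t\}$. At least $|A_t|/(n+1)$ units are active somewhere on $A_t$, and each is active on at least $t$ points of $Q$. Sum over $t\ge1$ and $Q$.

In both cases the labels are distinct, which forces distinct rows. ∎

## 3 Exact Sparse-Matrix Principle

### 3.1 Preliminaries

We encode routes by words of integers. The *cost* of a letter is
$$\chi(0)=2,\qquad \chi(j)=|j|\quad(j\ne0),$$
and the cost of a word is the sum over its letters.

**Lemma 3.** *Let $D\subset\mathbb R$. For every network and every layer $\nu$, there is a map $\lambda_\nu:D\to\mathbb Z$ with the following properties. Points of one $(\nu-1)$-cell with equal $\lambda_\nu$ lie in one $\nu$-cell. Each $x$ activates at least $\chi(\lambda_\nu(x))$ units of layer $\nu$, unless it activates none, in which case $\lambda_\nu(x)=0$.*

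*Proof.* Fix a $(\nu-1)$-cell $Q$. By lemma 1, a unit that is active somewhere on $Q$ is active either on a final segment of $Q$, possibly all of it, or on a proper initial segment. If $x$ activates $i$ units of the first kind and $j$ of the second, put $\lambda_\nu(x)=i-j$.

The contribution of each unit to $\lambda_\nu$ is nondecreasing along $Q$. Thus equal values of $\lambda_\nu$ force equal sets of active units. Also $i+j\ge|i-j|$, and if $i=j$ then $i+j$ is either $0$ or at least $2$. ∎

The next lemma shows that these costs can all be attained together. Sending each point down one branch of a tree is an idea found in Uchizawa, Douglas and Maass (2006) and Koyuncu (2023). The additional point here is that selecting the branch and passing on the input require no further active unit.

**Lemma 4.** *Let $D\subset\mathbb R$, and let $w:D\to\mathbb Z^{d-1}$ be nondecreasing in lexicographic order. There is a universal network in which each $x$ activates exactly $\chi(w_\nu(x))$ units of layer $\nu<d$, and*
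$$\|\Psi\|_0\le\sum_{\omega\in\mathbb Z^{d-1}}g\big(|w^{-1}(\omega)|,1\big).$$

*Proof.* Call $Q\subset D$ *exposed* in layer $\nu$ if every affine function agrees on $Q$ with a member of $V_\nu$, and some $p_Q\in V_\nu$ is zero on $Q$ and positive on $D\setminus Q$. We build the layers so that the points with any given prefix of length $\nu$ are exposed in layer $\nu$. For $\nu=0$ take $p_D=0$. For $\nu=d-1$, lemma 2 then finishes the proof.

**Part 1: the units.** Let $Q$ be the set of points with a given prefix of length $\nu-1$. Let $\ell$ be affine, and let $\tilde\ell\in V_{\nu-1}$ agree with it on $Q$. For large $M$, the unit $\sigma(\tilde\ell-Mp_Q)$ equals $\sigma(\ell)$ on $Q$ and vanishes on $D\setminus Q$. We use only units of this form.

Take $r\ge1$ with $|w_\nu|\le r$ on $Q$. Since $w_\nu$ is nondecreasing on $Q$, we can choose
$$\xi_{-r}<\dots<\xi_{-1}<\xi_1<\dots<\xi_r,\qquad \xi_{\pm(r+1)}=\pm\infty,$$
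so that $Q_j=\{x\in Q:w_\nu(x)=j\}$ lies in $I_j$. Here $I_0=(\xi_{-1},\xi_1)$, and for $j\ge1$, $I_j=(\xi_j,\xi_{j+1})$ and $I_{-j}=(\xi_{-j-1},\xi_{-j})$. Give $Q$ the units whose values on $Q$ are
$$u_1=\sigma(x-\xi_{-1}),\quad v_1=\sigma(\xi_1-x),\quad u_j=\sigma(x-\xi_j),\quad v_j=\sigma(\xi_{-j}-x)\quad(2\le j\le r).$$
For $j\ge1$, the active units are $u_1,\dots,u_j$ on $Q_j$, and $v_1,\dots,v_j$ on $Q_{-j}$. On $Q_0$ they are $u_1$ and $v_1$. These are the required counts.

**Part 2: exposure.** Put $u_{r+1}=v_{r+1}=0$ and
$$p_0=u_1+v_1-(\xi_1-\xi_{-1}),\qquad p_1=v_1+u_2,$$
$$p_j=(\xi_j-\xi_{-1})-u_1+u_j+u_{j+1}\qquad(2\le j\le r).$$
Define $p_{-j}$ by reflection. On $Q$, the function $p_0$ is the distance to $I_0$, and $p_1$ is the distance to $I_1$. For $j\ge2$, the function $p_j-u_{j+1}$ is zero for $x\ge\xi_j$ and positive for $x<\xi_j$. So for every $j$, the function $p_j$ vanishes on $Q_j$ and is positive on $Q\setminus Q_j$.

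Let $U$ be the sum of the units of layer $\nu$ that belong to other prefixes. It vanishes on $Q$. It is positive on $D\setminus Q$, because every point activates a unit of its own prefix. For large $M$ we may therefore take $p_{Q_j}=p_j+MU$. Finally, on $Q_j$ one of $u_1,v_1$ equals $\pm x$ plus a constant. Hence $Q_j$ is exposed. ∎

### 3.2 Main Result

**Theorem 2** (Exact sparse-matrix principle). *Let $d\ge1$, let $a_1,\dots,a_{d-1}\ge2$ be integers, and put $R=\prod_{\nu<d}(2a_\nu+1)$. Consider the universal networks for $D$, of arbitrary widths, in which each data point activates at most $a_\nu$ units of layer $\nu<d$. For every $N$-point set $D\subset\mathbb R^n$,*
$$\min\|\Psi\|_0\le\sum_{i=1}^N\Big\lceil\frac i{2R}\Big\rceil, \tag{3.1}$$
*and equality holds for every collinear $D$.*

*Proof.* We may take $n=1$. Divide $D$ into $R$ consecutive runs, possibly empty, whose sizes attain equation 2.1. Assign to them, in lexicographic order, the $R$ words with $|w_\nu|\le a_\nu$. Since $\chi(w_\nu)\le a_\nu$, lemma 4 gives equation 3.1.

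Conversely, in any admissible network lemma 3 gives $|\lambda_\nu|\le a_\nu$. So there are at most $R$ cells after layer $d-1$. Equations 2.3 and 2.1 give $\|\Psi\|_0\ge g(N,R)$. ∎

**Remark.** A diagonal interpolation matrix is attainable for all $D$ exactly when $N\le2R$. Until that point, each added layer strictly lowers the worst-case optimum.

**Example.** Let $N=1250$, and allow two active units per point in each layer before the last hidden one. For $d=1,\dots,5$, the worst-case optima are $391250$, $78750$, $16250$, $3750$ and $1250$.

### 3.3 All Activation Matrices

We now drop the restrictions and count every hidden layer. Let $T_d(D)$ be the least $E$ of a universal network for $D$ with $d$ hidden layers. Let $G_d(N)$ be the total cost of the $N$ cheapest words in $\mathbb Z^{d-1}\times(\mathbb Z\setminus\{0\})$.

**Theorem 3.** *Every $N$-point set satisfies $T_d(D)\le G_d(N)$. Every collinear one satisfies $T_d(D)\ge G_d(N)-2(d-1)$.*

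*Proof.* Take $n=1$. Sort the $N$ cheapest words, delete their last letters, and apply lemma 4. If $k$ words share their first $d-1$ letters, their last letters are distinct and nonzero, and so cost at least $g(k,1)$ in total. This proves the upper bound.

Given a universal network, assign to $x$ the letters $\lambda_1(x),\dots,\lambda_{d-1}(x)$. Within each $(d-1)$-cell $Q$, append the letters $1,-1,2,-2,\dots$, one per point, at total cost $\tau(Q)$. By lemma 3 the resulting $N$ words are distinct. By lemmas 1 and 3, their $\nu$th letters cost at most $\|\Lambda_\nu\|_0+2$ for $\nu<d$. By equation 2.3, their last letters cost at most $\|\Psi\|_0$. Thus $G_d(N)\le E+2(d-1)$. ∎

**Corollary 1.** *Let $\gamma=3.2143\ldots$ be the largest root of $\gamma^3-3\gamma^2-\gamma+1$. For collinear $D$, with absolute implied constants,*
$$T_d(D)=\frac{d\,(d!)^{1/d}}{2(d+1)}\,N^{1+1/d}+O(dN), \tag{3.2}$$
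$$\min_d T_d(D)=N\log_\gamma N+O\big(N\sqrt{\log N}\big). \tag{3.3}$$
*The right sides are upper bounds for every $D$.*

*Proof.* **Part 1.** Identify $\mathbb Z^d$ with the set of words by adding $1$ to nonnegative last coordinates. The cost then differs from the $\ell_1$ norm by at most $2d$. The $\ell_1$ ball of radius $t$ has volume $(2t)^d/d!$. Comparing lattice points with the unit cubes centered at them shows that the $i$th smallest cost is $\frac12(d!\,i)^{1/d}+O(d)$. Summation gives equation 3.2.

**Part 2.** We use Shannon's (1948) capacity calculation for letters of unequal costs. The choice of $\gamma$ gives
$$\sum_{j\in\mathbb Z}\gamma^{-\chi(j)}=\gamma^{-2}+\frac2{\gamma-1}=1.$$
Hence $\sum\gamma^{-\chi(w)}\le1$ over any set of words of length $d$, and Jensen's inequality yields $G_d(N)\ge N\log_\gamma N$. Since also $G_d(N)\ge dN$, theorem 3 gives
$$T_d(D)\ge(1-2/N)\,G_d(N)\ge(N-2)\log_\gamma N .$$

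For the upper bound, draw $k$ independent letters with probabilities $\gamma^{-\chi(j)}$. Let $\bar\chi$ and $v$ be the mean and variance of the cost of one letter. With probability at least $3/4$, the word has cost within $2\sqrt{vk}$ of $k\bar\chi$. So there are at least $\frac34\gamma^{k\bar\chi-2\sqrt{vk}}$ such words. This is at least $N$ for some $k$ with $k\bar\chi=\log_\gamma N+O(\sqrt{\log N})$. Append the letter $1$ to each word and apply theorem 3. ∎

**Remark.** The leading terms for $d=1,2,3$ are $\frac14N^2$, $\frac{\sqrt2}3N^{3/2}$ and $\frac{3\sqrt[3]6}{8}N^{4/3}$. By proposition 1, the lower bounds of theorems 2 and 3 decrease by at most $N$ if the network only has to fit the labels $(-1)^ii$.

## 4 Networks of Prescribed Widths

### 4.1 Preliminaries

The networks of lemma 4 are wide. In a narrow network we separate the data by one convex function. Its construction follows Yarotsky's (2017) approximation of $x^2$, and it is stored in the source and collation channels of Daubechies et al. (2019).

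**Lemma 5.** *Let $z_{\nu j}$, for $1\le\nu<d$ and $1\le j\le k_\nu$, be functions on a compact interval $I$. Suppose that each $z_{1j}$ is affine, and each later $z_{\nu j}$ is a linear combination of $1$, $x$ and the $\sigma(z_{\nu-1,i})$. Let $\Xi$ consist of interior points of $I$, each a breakpoint of some $\sigma(z_{\nu j})$. Let $D\subset(I\setminus\Xi)^n$, and partition $D$ into sets $Q$ according to the boxes forming $(I\setminus\Xi)^n$. Then some universal network with $m_\nu=n(k_\nu+2)$ for $\nu<d$ has $\|\Psi\|_0\le\sum_Q\tau(Q)$.*

*Proof.* Put $h_0=0$ and $h_\nu=h_{\nu-1}+\varepsilon_\nu\sum_j\sigma(z_{\nu j})$. We claim that for suitable $\varepsilon_\nu>0$, the function $h_\nu$ is convex and has a breakpoint wherever some $\sigma(z_{\nu' j})$ with $\nu'\le\nu$ does. At the finitely many breakpoints of $h_{\nu-1}$, the jump of the slope stays positive if $\varepsilon_\nu$ is small. At any other point all $z_{\nu j}$ are locally affine, by induction. There the $\sigma(z_{\nu j})$ are locally convex, so their jumps cannot cancel. This proves the claim.

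For each input coordinate, let layer $\nu$ contain the units $\sigma(z_{\nu j})$, $\sigma(x+M)$ and $\sigma(h_{\nu-1}+M)$. Take $M$ so large that the last two are active throughout $I$. With $h=h_{d-1}$, the space $V_{d-1}$ then contains, as functions on $I^n$, every coordinate and $h$ of every coordinate.

Given $x\in Q$, let $\ell_i$ be a supporting line of $h$ at the coordinate $x_i$, and put
$$p(x')=\sum_{i=1}^n\big(h(x_i')-\ell_i(x_i')\big).$$
Then $p\ge0$ and $p(x)=0$. If $x'$ lies in another box, a breakpoint of $h$ lies strictly between $x_i$ and $x'_i$ for some $i$, so $p(x')>0$. Apply lemma 2. ∎

### 4.2 Main Result

**Theorem 4.** *Let $d\ge2$ and $m_1,\dots,m_{d-1}\ge3$, with $m_d$ free. Let $S$ be the maximum, over $N$-point sets, of the least $\|\Psi\|_0$ of a universal network with these widths. Put*
$$K=m_1+\sum_{\nu=2}^{d-1}m_{\nu-1}m_\nu,\qquad K'=(m_1-2)+\sum_{\nu=2}^{d-1}(m_{\nu-1}-1)(m_\nu-2).$$
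*Then*
$$\frac{N^2}{4(K+1)}\le S\le\frac{N^2}{4(K'+1)}+N. \tag{4.1}$$
*In particular, for $d\ge3$ and common width $m$, we have $S=(1+O(1/m))\,\dfrac{N^2}{4(d-2)m^2}+O(N)$.*

The placement of prescribed breakpoints in part 1 follows the idea of Plonka, Riebe and Kolomoitsev (2022). Part 2 is a parameter count in the spirit of Sontag (1997) and Siegel (2023).

*Proof.* Take $n=1$.

**Part 1: upper bound.** Choose a set $\Xi$ of $K'$ points outside $D$ that divides $D$ into $K'+1$ runs attaining equation 2.1. Let $I$ contain $D\cup\Xi$ in its interior. Put $k_\nu=m_\nu-2$ for $\nu<d$ and $k_d=0$, so that $K'=\sum_{\nu<d}k_\nu(k_{\nu+1}+1)$.

Read $\Xi$ from left to right as blocks $B_1,\dots,B_{d-1}$. The block $B_\nu$ consists of $k_\nu$ consecutive groups, the $i$th being
$$t^\nu_{i1}<\dots<t^\nu_{ik_{\nu+1}}<s^\nu_i .$$
Let $J_1=I$, and let $J_\nu$ be the part of $I$ to the right of $B_{\nu-1}$. We construct $z_{\nu j}$ so that on $J_\nu$ it is affine, nonconstant, and zero at $s^\nu_j$. Start with $z_{1j}=x-s^1_j$.

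Suppose layer $\nu<d-1$ is built. On $J_\nu$, the functions $1$, $x$ and $\sigma(z_{\nu i})$ span all continuous piecewise linear functions with breakpoints among the $s^\nu_i$. These points cut $J_\nu$ into $k_\nu+1$ pieces, the last being $J_{\nu+1}$. The interiors of the pieces contain, respectively,
$$t^\nu_{1j},\ \dots,\ t^\nu_{k_\nu j},\ s^{\nu+1}_j .$$
Choose $z_{\nu+1,j}$ to vanish at these points and to have slope $1$ on the first piece. Its value at each successive $s_i^\nu$ is nonzero, and determines a nonzero slope on the next piece. This completes the induction.

Every point of $\Xi$ is now a breakpoint of some $\sigma(z_{\nu j})$. Lemma 5 gives $S\le g(N,K'+1)$, and equation 2.2 applies.

**Part 2: lower bound.** Rescale the units by positive factors, layer by layer, compensating in the next layer. In this way one parameter of each unit can be fixed to $0$ or $\pm1$ without changing any route. There are finitely many such normalizations. Each leaves a vector $\theta\in\mathbb R^K$ of free parameters in the first $d-1$ layers.

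Given the route through the earlier layers, a preactivation in these layers has the form $A(\theta)x+B(\theta)$, with integer polynomials $A,B$. For each normalization, we obtain finitely many rational functions $-B/A$ with $A\not\equiv0$. Any $K+1$ of them are algebraically dependent over $\mathbb Q$. Choose a nonzero integer polynomial relation for each ordered $(K+1)$-tuple, and let $\mathcal P$ be the resulting finite family.

Let the integer $r\ge2$ exceed the total degree of each $P\in\mathcal P$. Let $x_1\ge2$ exceed the sum of the absolute values of the coefficients of each $P$. Then
$$P(t_1,\dots,t_{K+1})\ne0\quad\text{if } t_1\ge x_1\text{ and } t_{j+1}\ge t_j^r\text{ for all }j. \tag{4.2}$$
Indeed, order monomials lexicographically, starting from $t_{K+1}$. The leading monomial of $P$ is then at least $x_1$ times any other.

Take $D=\{x_1,\dots,x_N\}$ with $x_{i+1}=x_i^r$, and any universal network of the given widths. Call $i$ a *cut* if $x_i$ and $x_{i+1}$ lie in different $(d-1)$-cells. In the first layer where their routes differ, some preactivation is affine and nonconstant on $[x_i,x_{i+1}]$ and has a zero there. So this interval contains a value $-B(\theta)/A(\theta)$ with $A(\theta)\neq0$. By equation 4.2, there are no $K+1$ cuts with pairwise differences at least $2$.

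Let $i_1$ be the first cut, and let $i_{j+1}$ be the first cut that is at least $i_j+2$. This selects $k\le K$ cuts. Deleting the $k$ points $x_{i_j+1}$ leaves at most $K+1$ runs, each inside one cell. Tukey depth does not increase on passing to a subset, so equations 2.1–2.3 give
$$\|\Psi\|_0\ge k+g(N-k,K+1)\ge\frac{(N-k)^2}{4(K+1)}+\frac N2\ge\frac{N^2}{4(K+1)}.\qquad∎$$

## 5 Random Data

### 5.1 Model Description

The lower bounds so far use collinear data. We now show that the depth hierarchy also holds for typical data, with an exponent that depends on the dimension.

**Assumption 1.** The points of $D$ are independent samples from a distribution $\mu$ on a convex body $\Omega\subset\mathbb R^n$, with density bounded between two positive constants on $\Omega$.

After an affine change of coordinates, $\Omega\subset[0,1]^n$. In this section, the positive constants $c,C,C_0,C_1$ depend only on $n$ and $\mu$, and $N$ exceeds such a constant. The values of $c$ and $C$ may change from line to line.

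We use the relative Vapnik–Chervonenkis inequalities (Boucheron, Bousquet and Lugosi, 2005, theorem 5.1). For a fixed class of sets of finite VC dimension, they imply that with probability at least $1-1/N$ the empirical measure $\mu_N$ satisfies
$$|\mu(B)-\mu_N(B)|\le C\sqrt{\max(\mu(B),\mu_N(B))\,\log N/N}$$
for all $B$ in the class. Parallelepipeds are intersections of $2n$ halfspaces, so they form such a class. Hence, with this probability, all parallelepipeds $B$ satisfy
$$\tfrac12N\mu(B)-C_0\log N\le|D\cap B|\le2N\mu(B)+C_0\log N. \tag{5.1}$$
Almost surely the points are distinct and have no rational coordinate. We fix a sample with these properties and put $q_0=\log^2N$.

### 5.2 Preliminaries

**Lemma 6.** *Suppose that $Q=D\cap\operatorname{conv}Q$ and $q=|Q|\ge q_0$. Then*
$$\frac1q\sum_{x\in Q}\log\frac q{\tau_Q(x)}\le C,\qquad\text{and hence}\qquad\tau(Q)\ge cq^2 .$$

*Proof.* Let $P=\operatorname{conv}Q\subset\Omega$. It is full-dimensional, since otherwise equation 5.1 would give $q\le C_0\log N$. By John's (1948) theorem, a convex body lies between an ellipsoid and its concentric $n$-fold dilate. So we can choose affine coordinates in which
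$$[-1,1]^n\subset P\subset[-n^{3/2},n^{3/2}]^n .$$
In these coordinates, for some $\kappa>0$, the density of $N\mu$ is at least $\kappa$ on $P$ and at most $C\kappa$ everywhere. Equation 5.1 for the two cubes gives $cq\le\kappa\le Cq$.

Let $t\ge\log N$ and $\eta=C_1(t/q)^{1/n}$. By equation 5.1, we can fix $C_1\ge1$ so that every cube of side $\eta$ inside $P$ contains more than $t$ points of $Q$. We claim that
$$|\{x\in Q:\tau_Q(x)\le t\}|\le Cq\,(t/q)^{1/n}. \tag{5.2}$$
This is trivial if $\eta\ge1/2$, so assume $\eta<1/2$.

If $x\in(1-\eta)P$, then $x+[-\eta,\eta]^n\subset P$. An affine function positive at $x$ is positive on one of the $2^n$ axis-parallel cubes of side $\eta$ with vertex $x$. Thus $\tau_Q(x)>t$ for all $x\in Q\cap(1-\eta)P$.

The cubes of a grid of side $\eta$ that meet $P\setminus(1-\eta)P$ lie in $(1+\eta)P\setminus(1-2\eta)P$. This set has volume at most $C\eta$, so there are at most $C\eta^{1-n}$ such cubes. By equation 5.1, each contains at most $Cq\eta^n$ data points. This proves equation 5.2.

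Apply it with $t=\max(q2^{-j},\log N)$, noting that $\log N\le\sqrt q$. The fraction of points with $\log(q/\tau_Q(x))\ge j$ is at most $C(2^{-j/n}+q^{-1/(2n)})$, and it is zero for $j>\log q$. Summing over $j\ge1$ proves the first assertion. The second follows from Jensen's inequality. ∎

By lemma 1, this applies to every cell with at least $q_0$ points, in every network. A wide layer may split such a cell into very many pieces at little cost. The next lemma shows that the entropy of the splitting is nevertheless controlled by the activity.

**Lemma 7.** *Let $Q$ be a $(\nu-1)$-cell with $q\ge q_0$ points, which activate on average $a$ units of layer $\nu$. Let $Q_1,Q_2,\dots$ be the $\nu$-cells inside $Q$. Then*
$$\sum_j\frac{|Q_j|}q\log\frac q{|Q_j|}\le n\log(1+a)+C .$$

*Proof.* Let $x$ be uniform in $Q$, and let $J$ be the index of its $\nu$-cell. The left side is the entropy $H(J)$. Put $k=k(x)=1+\lfloor\log(q/\tau_Q(x))\rfloor\ge1$. Lemma 6 gives $\mathbb Ek\le C$, and Gibbs' inequality with weights $2^{-i}$ gives $H(k)\le\mathbb Ek$.

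The preactivations of layer $\nu$ are affine on $Q$. So if $k(x)=i$, every unit activated by $x$ is active on at least $\tau_Q(x)>q2^{-i}$ points of $Q$. At most $a2^i$ units are active that often, and all other units are inactive at every point with $k(x)=i$.

By the standard bound for hyperplane arrangements, $u$ affine functions on $\mathbb R^n$ have at most $\sum_{l\le n}\binom ul\le(1+u)^n$ positivity patterns. Given $k=i$, the index $J$ therefore takes at most $(1+a)^n2^{ni}$ values. Hence
$$H(J)\le H(k)+H(J\mid k)\le n\log(1+a)+(n+1)\,\mathbb Ek.\qquad∎$$

### 5.3 Main Result

**Theorem 5.** *Under assumption 1, with probability at least $1-1/N$, the following hold simultaneously for all $d\ge1$.*

*(i) Every universal network, with average activities $\bar a_\nu=\|\Lambda_\nu\|_0/N$, satisfies*
$$\|\Psi\|_0\ge\frac{N^2}{C^d\prod_{\nu<d}(1+\bar a_\nu)^n}-N\log^2N .$$

*(ii) For any widths $m_1,\dots,m_{d-1}\ge3n$, some universal network satisfies*
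$$\|\Psi\|_0\le CN^2\prod_{\nu<d}\Big(\frac{4n}{m_\nu}\Big)^n+CN\log N .$$

*(iii) With $s=n(d-1)+1$,*
$$c\,d\,N^{1+1/s}\le T_d(D)\le C\,d\,N^{1+1/s}.$$

*Proof.* **Part 1: proof of (i).** Let $Q_\nu(x)$ be the $\nu$-cell of $x$, and put
$$\varphi_\nu=\frac1N\sum_{x\in D}\log\max(|Q_\nu(x)|,q_0),\qquad\text{so that}\qquad\varphi_0=\log N .$$
A $(\nu-1)$-cell with fewer than $q_0$ points contributes nothing to $\varphi_{\nu-1}-\varphi_\nu$. Lemma 7 for the other cells, together with concavity of the logarithm, gives
$$\varphi_{\nu-1}-\varphi_\nu\le n\log(1+\bar a_\nu)+C .$$
By equation 2.3 and lemma 6, the mean of $\max(|Q_{d-1}(x)|,q_0)$ is at most $C\bar a_d+q_0$. So $\varphi_{d-1}\le\log(\bar a_d+q_0)+C$. Adding these inequalities gives
$$N\le C^d(\bar a_d+q_0)\prod_{\nu<d}(1+\bar a_\nu)^n, \tag{5.3}$$
which is (i).

**Part 2: proof of (ii).** Put $k_\nu=\lfloor m_\nu/n\rfloor-2\ge m_\nu/(4n)$. We use the folding maps of Montúfar et al. (2014). Let $\Delta_k:[0,1]\to[0,1]$ interpolate linearly the values $0,1,0,\dots$ at the points $j/k$. It is a linear combination of the $k$ functions $\sigma(t-j/k)$, $0\le j<k$. Set
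$$z_{\nu j}=\Delta_{k_{\nu-1}}\circ\dots\circ\Delta_{k_1}-(j-1)/k_\nu,\qquad 1\le j\le k_\nu,$$
where the empty composition is the identity.

The map $\Delta_{k_{d-1}}\circ\dots\circ\Delta_{k_1}$ has a breakpoint at each multiple of $1/\prod k_\nu$ in $(0,1)$. So each such point is a breakpoint of some $\sigma(z_{d-1,j})$, and lemma 5 applies to the grid of this side length. Unused units are set to zero. By equation 5.1, each box contains at most $CN\prod k_\nu^{-n}+C\log N$ data points. Since $\tau(Q)\le|Q|^2$, (ii) follows.

**Part 3: proof of (iii).** For the upper bound, take $m_\nu=4n\lceil N^{1/s}\rceil$ in (ii). Use $\|\Lambda_\nu\|_0\le Nm_\nu$ and $\log N\le sN^{1/s}\le ndN^{1/s}$.

For the lower bound, let $A=E/N=\sum_\nu\bar a_\nu$. Lemma 1 gives $A\ge d/2$, so it suffices to prove that $1+A/d\ge cN^{1/s}$.

If $\bar a_d\ge q_0$, equation 5.3 and the inequality of arithmetic and geometric means give $N\le2C^d(1+nA/s)^s$. The claim follows because $s\ge d$.

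If $\bar a_d<q_0$, equation 5.3 forces $d\ge2$ for large $N$, and it gives
$$N\le2q_0C^d\Big(1+\frac A{d-1}\Big)^{s-1}.$$
Since $d\le2(s-1)$, we obtain $1+A/d\ge c(N/q_0)^{1/(s-1)}$. For large $N$, uniformly in $s$,
$$2^{s-1}N^{1/s}\ge2^{2\sqrt{\log N}-1}\ge q_0 .$$
This rearranges to $(N/q_0)^{1/(s-1)}\ge\frac12N^{1/s}$, which proves the claim. ∎

**Remark.** By proposition 1, the lower bounds in (i) and (iii) also hold, with other constants, for networks that fit a single label vector outside a null set.

## 6 Discussion

The strength of the sparse-matrix principle depends on which resource is limited. With $a$ active units per point, an added layer divides the leading term of the worst-case optimum by exactly $2a+1$. With $m$ units per layer, that term decreases only like $1/(dm^2)$, although on random data sufficiently large fixed widths still give an exponential decrease. When all layers are counted, every fixed depth has its own exponent, and no increase in width compensates for a missing layer.

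Some questions remain. The leading terms in theorem 4 differ by a factor $1+O(1/\min_\nu m_\nu)$, and its lower bound uses very unevenly spaced data. Parts (i) and (ii) of theorem 5 match only up to a constant factor per layer and the additive logarithmic terms, with constants that depend on the dimension. Finally, the constructions may need large weights, and we have not shown that training finds them.
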